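\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ust}{^{\star}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\As}{\mathcal{A}^{(s)}}
\newcommand{\hD}{\hat{\Delta}}

\title{A Short Proof of Asymptotic Optimality for\\
Contextual Bandits with Side-Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits on a social network, where a recommendation
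to one user also reveals how that user's friends would have responded. Singh,
Liu, Liu and Shroff identified the optimal regret as $(c\ust+o(1))\log T$, where
$c\ust$ is the value of an allocation problem, by giving a lower bound and a
three-phase algorithm that attains it. We give a short, self-contained proof of
both halves. The lower bound needs only a change of measure along one fixed
direction. The upper bound is proved for the original algorithm, with a
misprinted factor of two corrected. It rests on the fact that the actions of the
second phase are determined by the data of the first. Kolmogorov's inequality
and one chi-square tail bound then replace the concentration theorem for
adaptive least squares used in earlier analyses. We need no uniqueness or
continuity of the optimal allocation.
\end{abstract}

\section{Introduction}

A service that recommends articles over a social network can learn about a user
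from the recommendations made to that user's friends. \citet{singh} model this
by placing a linear bandit at each node of a graph and letting each play produce
an observation at every neighboring node. The cost of exploration is then
governed by the domination number of the graph rather than by the number of
users.

Their main result has two halves. Every consistent algorithm has regret
asymptotically at least $c\ust\log T$ (their Theorem~1), and an algorithm with a
warm-up, a success and a recovery phase attains this rate (their Theorem~3). The
proofs pass through nineteen auxiliary lemmas. Five of these, including the two
hardest steps of the upper bound, are referred to \citet{ls17} without proof. We
prove both halves with four short lemmas and textbook tools. Our theorems and
algorithms are numbered as in \citet{singh}.

\subsection{Related Work}

\emph{Asymptotically Optimal Linear Bandits}: The closest work is \citet{ls17},
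which treats a single node. The allocation problem, the three-phase algorithm,
and the comparison of costs by rescaling a feasible allocation all come from
there. Their lower bound uses alternatives indexed by a matrix, which is then
taken to be a cluster point of normalized inverse Gram matrices. Degenerate
cluster points and singular Gram matrices need separate arguments. Their upper
bound uses a time-uniform concentration theorem for adaptive designs with a
sharp leading constant, proved by peeling. \citet{hao} extend the lower bound to
random contexts, in the $\liminf$ form that we also obtain. They analyze a more
adaptive algorithm with the same confidence widths, assuming that the optimal
allocation is unique.

Lower bounds by change of measure go back to \citet{lr} and \citet{gl}; see
\citet{combes} and \citet{bals} for general treatments that include linear
bandits. \citet{dong} attain the optimal constant in a general model with a
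different three-stage algorithm. It runs a likelihood-ratio test on a schedule
fixed by the first stage, and its analysis uses uniform control of R\'enyi
divergences. We also exploit a schedule fixed by the first stage, but keep the
original detector, which reuses the warm-up data.

\emph{Learning with Side Observations}: \citet{mannor} introduced feedback
graphs. For stochastic rewards without contexts, \citet{caron} bounded the regret
through clique covers, and \citet{bucc} through dominating sets.

\emph{Least Squares}: We borrow two classical ideas. For a fixed Gaussian design,
the least-squares error has independent increments in reversed time
\citep[compare][]{anderson}. Also, weighted least-squares solutions are bounded
uniformly in the weights, a fact due to Dikin \citep[see][]{stewart,forsgren}.
Lemma~\ref{lem:trunc} proves a version of the latter that allows zero and
infinite weights.

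\subsection{Our Contributions}

\begin{enumerate}
\item In the lower bound, the least explored direction varies with $T$, whereas
consistency concerns one instance at a time. We observe that, with finitely many
contexts, a convergent sequence of directions can be replaced by its limit at
the price of a factor $1+o(1)$. This one step gives invertibility of the Gram
matrix, the bound on its inverse, and the bound on the regret.
\item In the upper bound, we separate the two tasks of the detector. False alarms
must be controlled at all times, but only with probability $o(1)$. A missed alarm
must have probability $O(1/T)$, but it suffices to look at one deterministic
time. No estimate has to be both sharp and uniform in time.
\item We settle three constants that are incorrect as printed in \citet{singh}:
the confidence level of Algorithm~1, a factor of two in Algorithm~2, and the
coefficient of the domination number. An example shows in each case that the
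printed value fails. The optimal constant $c\ust$ is unchanged.
\end{enumerate}

\section{Problem Setting}

Let $\cG$ be a known undirected graph on a set $\cV$ of $N$ users, and let
$\cN_i$ consist of $i$ and its neighbors. The contexts form a finite set $\cU$
that spans $\bR^d$, with $K:=|\cU|\ge2$. User $i$ has an unknown coefficient
vector $\theta\ust_i\in\bR^d$. In round $t$ the learner picks $U_j(t)\in\cU$ for
every $j\in\cV$ and observes
\[
y_{(j,i)}(t)=U_j(t)^\top\theta\ust_i+\eta_{(j,i)}(t),\qquad j\in\cV,\ i\in\cN_j,
\]
where the noises are independent standard normal variables. The reward from user
$j$ is $y_{(j,j)}(t)$. The history through round $t$ is denoted by $\cF_t$.

\textbf{Notation}: An arm is a pair $a=(i_a,u_a)\in\cA:=\cV\times\cU$, and
$\cA_i$ is the set of arms at node $i$. Arm $a$ has mean
$\mu_a=u_a^\top\theta\ust_{i_a}$ and gap
$\Delta_a=\max_{b\in\cA_{i_a}}\mu_b-\mu_a$. As in \citet{singh}, each node has a
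unique optimal arm $a\ust_i=(i,u\ust_i)$ under $\theta\ust$. The other arms at
$i$ form $\As_i$, and $\As=\bigcup_i\As_i$. The smallest and largest gaps in
$\As$ are $\Delta_{\min}$ and $\Delta_{\max}$. We write $\|x\|_M^2=x^\top Mx$ and
$L=\log T$. Asymptotic notation refers to $T\to\infty$ with the instance fixed,
and its constants are deterministic.

\textbf{Learning Algorithm and Regret}: An algorithm may know the horizon $T$. If
$N_a(t)$ counts the plays of $a$ through round $t$, the regret is
$R(T)=\sum_a\Delta_a\,\bE N_a(T)$.

\begin{definition}[Consistent Algorithm]
An algorithm is consistent if $R(T)=o(T^p)$ for every $p>0$ and every choice of
the coefficient vectors.
\end{definition}

\subsection{Preliminaries}

For weights $\beta=(\beta_b)_{b\in\cA}$, put
$H_i(\beta)=\sum_{b:\,i_b\in\cN_i}\beta_bu_bu_b^\top$. The Gram matrix $G_i(t)$ of
node $i$ is $H_i$ evaluated at the counts $N_b(t)$, and
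$\bar G_i(t)=\bE G_i(t)$. The least-squares estimates are
\[
\hat\theta_i(t)=G_i(t)^{-1}\sum_{s\le t}\sum_{j\in\cN_i}y_{(j,i)}(s)U_j(s),
\qquad \hat\mu_a(t)=u_a^\top\hat\theta_{i_a}(t).
\]
Algorithm~2 uses infinite weights, so for $\beta\in[0,\infty]^{\cA}$ we define
\begin{equation}\label{eq:V}
V_a(\beta)=\inf\Big\{\sum_b w_b^2/\beta_b\ :\ \sum_b w_bu_b=u_a\Big\}.
\end{equation}
The sums run over the arms $b$ with $i_b\in\cN_{i_a}$. Our conventions are
$0/0=0$, $x/0=\infty$ for $x>0$, $x/\infty=0$, and $0\cdot\infty=0$. If $\beta$
is finite and $H=H_{i_a}(\beta)$ is invertible, then
$V_a(\beta)=\|u_a\|^2_{H^{-1}}$ by Cauchy--Schwarz, the infimum being attained at
$w_b=\beta_bu_b^\top H^{-1}u_a$. It is clear from \eqref{eq:V} that $V_a$ is
nonincreasing, that $V_a(\lambda\beta)=V_a(\beta)/\lambda$ for $\lambda>0$, and
that $V_a(\beta)\le1/\beta_a$.

Fix a \emph{barycentric spanner} $\cC\subseteq\cU$ \citep{ak}, that is, $d$
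contexts that represent every context with coefficients in $[-1,1]$. By Cramer's
rule, any $d$ contexts of maximal absolute determinant will do. An \emph{episode}
is a block of $d$ rounds in which every node plays each member of $\cC$ once.
After $k$ initial episodes, \eqref{eq:V} and the Gaussian tail bound give
\begin{equation}\label{eq:span}
\|u_a\|^2_{G_{i_a}(kd)^{-1}}\le d/k,\qquad
\bP\big(|\hat\mu_a(kd)-\mu_a|>x\big)\le2e^{-kx^2/(2d)}.
\end{equation}

\section{Lower Bounds}

The constant $c\ust=c(\theta\ust,\cG,\cA)$ is the value of the allocation problem
\[
OPT:\qquad \inf_{\alpha\in[0,\infty)^{\cA}}\ \sum_{a\in\As}\alpha_a\Delta_a
\quad\text{subject to}\quad V_a(\alpha)\le\Delta_a^2/2\quad\forall a\in\As .
\]
Requiring each $H_i(\alpha)$ to be invertible does not change the value, since a
feasible $\alpha$ acquires this property when weight is added, at no cost, to the
optimal arms.

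\begin{theorem}\label{th:lower}
For a consistent algorithm, every $\bar G_i(T)$ is invertible for large $T$, and
\[
\limsup_{T\to\infty}\ \log(T)\,\|u_a\|^2_{\bar G_{i_a}(T)^{-1}}\le\frac{\Delta_a^2}{2}
\quad\forall a\in\As,
\qquad\qquad
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge c\ust .
\]
\end{theorem}

\begin{proof}
Fix a node $i$. For $v\ne0$ let
\begin{equation}\label{eq:q}
Q_T(v)=\frac{v^\top\bar G_i(T)v}{\log T},\qquad
q(v)=\begin{cases}
\max_{a\in\As_i}2(u_a^\top v)^2/\Delta_a^2&\text{if }v^\top u\ust_i=0,\\
\infty&\text{otherwise.}
\end{cases}
\end{equation}
We have $q(v)>0$ because $\cU$ spans $\bR^d$. The usual change of measure
(Lemma~\ref{lem:com} in the Appendix) gives $\liminf_TQ_T(v)\ge q(v)$ for each
fixed $v$.

Fix $a\in\As_i$ and $\lambda>1$. We claim that for all large $T$,
\begin{equation}\label{eq:claim}
\lambda\,Q_T(v)>2(u_a^\top v)^2/\Delta_a^2\qquad\text{for every }v\neq0 .
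\end{equation}
If not, then along a subsequence \eqref{eq:claim} fails at unit vectors $v_T$
that converge to a unit vector $v$. For each $u\in\cU$, either $u^\top v=0$ or
$u^\top v_T/u^\top v\to1$. In both cases
$(u^\top v)^2\le(1+o(1))(u^\top v_T)^2$. The form $Q_T$ is a nonnegative
combination of these finitely many squares. Hence, however large its
coefficients are,
\[
Q_T(v)\le(1+o(1))\,Q_T(v_T).
\]
Passing to the limit gives $\lambda q(v)\le2(u_a^\top v)^2/\Delta_a^2\le q(v)$.
This is impossible, since the middle term is finite and $q(v)>0$.

By \eqref{eq:claim}, $\bar G_i(T)$ is positive definite. If $u_a\ne0$, the choice
$v=\bar G_i(T)^{-1}u_a$ yields
$\log(T)\|u_a\|^2_{\bar G_i(T)^{-1}}\le\lambda\Delta_a^2/2$, and this bound is
trivial if $u_a=0$. Thus for large $T$ the weights
$\alpha_b=\lambda\,\bE N_b(T)/\log T$ are feasible for $OPT$, so that
$\lambda R(T)/\log T\ge c\ust$. Letting $\lambda\downarrow1$ proves both
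assertions.
\end{proof}

\section{Stopping Time based Algorithm}

The optimal algorithm needs a fallback with logarithmic regret. Any such routine
would serve; we keep the one of \citet{singh}.

\medskip\noindent\textbf{Algorithm 1.} Let $r_k=\sqrt{2d\log(T^2|\cA|)/k}$.

\emph{Exploratory Phase}: Play episodes. Stop after the first episode $k$ at
which, at every node, the largest estimate $\hat\mu_a(kd)$ exceeds all the others
by more than $2r_k$.

\emph{Exploitation Phase}: Play these leading arms in all remaining rounds.

\medskip
This is their Algorithm~1 with the confidence parameter $\delta$ determined by
$T|\cA|/\delta=(T^2|\cA|)^d$. Appendix~\ref{app:stop} proves the next bound and
explains why $\delta=1/T$ is not small enough.

\begin{theorem}\label{th:stop}
Over any number of rounds up to $T$, the regret of Algorithm~1 is at most
\[
N\Delta_{\max}\big(32d^2\log(T^2|\cA|)/\Delta_{\min}^2+d+2\big)=O(\log T).
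\]
\end{theorem}

\section{Asymptotically Optimal Algorithm}

Let $f=f(T)$ and $g=g(T)$ be positive and satisfy, for large $T$,
\begin{equation}\label{eq:fg}
2L\le f=(2+o(1))L,\qquad g\to\infty,\qquad g=o(\sqrt L).
\end{equation}
The choices of \citet{singh} have $f=2L+\Theta(\log L)$ and $g=\Theta(\log L)$.
They satisfy \eqref{eq:fg} for every positive value of the unspecified constant
that they contain.

\medskip\noindent\textbf{Algorithm 2.} Let $m=\lceil\sqrt L\rceil$ and $t_0=dm$.

\emph{Warm-up Phase}: Play $m$ episodes, and set
\[
\hat\mu_a=\hat\mu_a(t_0),\qquad
\hD_a=\max_{b\in\cA_{i_a}}\hat\mu_b-\hat\mu_a,\qquad
\epsilon=\sqrt g\,\max_{a}\|u_a\|_{G_{i_a}(t_0)^{-1}}.
\]

\emph{Success Phase}: Compute quotas $\beta$ from the problem
\[
OPT(\hD):\qquad \inf_{\beta\in[0,\infty]^{\cA}}\ \sum_a\beta_a\hD_a
\quad\text{subject to}\quad f\,V_a(\beta)\le\hD_a^2\quad\forall a\in\cA ,
\]
which has the feasible point $\beta_a=f/\hD_a^2$. Arms with $\hD_a=0$ cost nothing
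and receive $\beta_a=\infty$. Any measurably chosen solution may be used, and so
may any feasible point whose cost is within $1$ of the infimum. Each node then
cycles through its arms, skipping those whose count $N_a$ exceeds $\beta_a$. An
\emph{alarm} ends the phase after the first round $\tau$ in which
$|\hat\mu_a(\tau)-\hat\mu_a|>2\epsilon$ for some $a$.

\emph{Recovery Phase}: Run Algorithm~1 afresh in the remaining rounds.

\medskip
The constraint displayed in \citet{singh} has $\hD_a^2/2$ on its right side. This
is a misprint, since $f$ already contains the factor two; their appendix and
\citet{ls17} use the normalization above. For one node with $\cU=\{e_1,e_2\}$ and
gap $\Delta$ we have $c\ust=2/\Delta$, whereas the printed constraint forces the
quota $2f/\hD^2$ and hence regret at least $(2c\ust-o(1))\log T$.

\begin{theorem}\label{th:upper}
Algorithm~2 satisfies $\limsup_{T\to\infty}R(T)/\log T\le c\ust$.
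\end{theorem}

\begin{proof}
Let $F$ be the event that $\hD_a<\Delta_a/3$ for some $a\in\As$, and let
$t_1=t_0+K\lceil L^2\rceil$. Take $T$ large enough that $t_1<T$, and put
$\tau=\infty$ if no alarm occurs. Lemmas~\ref{lem:false} and~\ref{lem:miss} in
the Appendix show that
\begin{equation}\label{eq:detector}
\bP(\tau\le T)=o(1),\qquad \bP(F,\ \tau>t_1)=o(1/T).
\end{equation}
Since $|\hD_a-\Delta_a|\le2\max_b|\hat\mu_b-\mu_b|$, the bound \eqref{eq:span}
gives
\begin{equation}\label{eq:warm}
\bE|\hD_a-\Delta_a|\to0,\qquad
\bP(F)\le2|\cA|\,e^{-m\Delta_{\min}^2/(18d)}=o(1/t_1).
\end{equation}

The warm-up phase contributes $O(\sqrt L)$ to the regret. The recovery phase uses
fresh noise, so by Theorem~\ref{th:stop} it contributes
$\bP(\tau\le T)\,O(L)=o(L)$. The success phase on $F$ contributes at most
\[
N\Delta_{\max}\big(t_1\bP(F)+T\,\bP(F,\ \tau>t_1)\big)=o(1).
\]

It remains to treat the success phase on $F^c$. On this event the arms with
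$\hD_a=0$ are exactly the optimal arms, and
$\rho:=\max_{a\in\As}\Delta_a/\hD_a\le3$. Let $\alpha$ be feasible for $OPT$.
Give weight $f\rho^2\alpha_a/2$ to each $a\in\As$ and infinite weight to the
optimal arms. For these weights $fV_a\le\Delta_a^2/\rho^2\le\hD_a^2$ on $\As$ and
$V_a=0$ on the optimal arms, so they are feasible for $OPT(\hD)$. Therefore
\[
\sum_{a\in\As}\beta_a\Delta_a\ \le\ \rho\sum_{a\in\As}\beta_a\hD_a
\ \le\ 3+\frac f2\,\rho^3\sum_{a\in\As}\alpha_a\hD_a .
\]
By \eqref{eq:warm}, the bounded variable $\mathbf 1_{F^c}\rho^3$ tends to $1$ in
probability, and so $\bE[\mathbf 1_{F^c}\rho^3\hD_a]\to\Delta_a$. The success
phase plays arm $a$ at most $\beta_a+1$ times, and $f/2\sim L$. Altogether,
$\limsup_TR(T)/L\le\sum_{a\in\As}\alpha_a\Delta_a$. Now take the infimum over
$\alpha$.
\end{proof}

Let $\chi(\cG)$ be a smallest set of nodes that meets every $\cN_i$, so that
$|\chi(\cG)|$ is the domination number.

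\begin{corollary}\label{cor:dom}
We have $c\ust\le2d\,\Delta_{\max}\,|\chi(\cG)|/\Delta_{\min}^2$. In particular,
the regret of Algorithm~2 is $O(|\chi(\cG)|\log T)$.
\end{corollary}

The coefficient stated in \citet{singh} is $\Delta_{\max}/\Delta_{\min}$, which is
too small. For $N$ isolated nodes with $\cU=\{e_1,\dots,e_d\}$ and all positive
gaps equal to $\Delta$, we have $c\ust=2(d-1)N/\Delta$. This example also shows
that Corollary~\ref{cor:dom} is sharp up to the factor $d/(d-1)$.

\section{Discussion}

Taking $N=1$ gives a short proof of the asymptotic regret bounds of \citet{ls17}.
By \eqref{eq:fg}, the $\log\log T$ correction in $f$ is unnecessary, and one may
take $f=2\log T$. The argument relies on the success phase being planned in
advance, so it does not apply as it stands to algorithms that keep re-solving the
allocation problem.

Like the original theorems, ours concern instances with unique optimal arms. With
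ties, Algorithm~1 may never stop. Replacing it by UCB at each node leaves
Theorem~\ref{th:upper} intact and makes Algorithm~2 consistent on all instances;
see Appendix~\ref{app:ties}.

\begin{thebibliography}{99}
\bibitem[Anderson and Taylor(1976)]{anderson}
T.~W. Anderson and J.~B. Taylor. Strong consistency of least squares estimates in
normal linear regression. \emph{Ann. Statist.}, 4(4):788--790, 1976.

\bibitem[Awerbuch and Kleinberg(2004)]{ak}
B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback:
distributed learning and geometric approaches. In \emph{STOC}, 2004.

\bibitem[Balsubramani(2026)]{bals}
A.~Balsubramani. Instance-dependent sequential limits as an exact information
ledger. arXiv:2610.42133, 2026.

\bibitem[Buccapatnam et~al.(2014)]{bucc}
S.~Buccapatnam, A.~Eryilmaz, and N.~B. Shroff. Stochastic bandits with side
observations on networks. In \emph{SIGMETRICS}, 2014.

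\bibitem[Caron et~al.(2012)]{caron}
S.~Caron, B.~Kveton, M.~Lelarge, and S.~Bhagat. Leveraging side observations in
stochastic bandits. In \emph{UAI}, 2012.

\bibitem[Combes et~al.(2017)]{combes}
R.~Combes, S.~Magureanu, and A.~Proutiere. Minimal exploration in structured
stochastic bandits. In \emph{NeurIPS}, 2017.

\bibitem[Dong and Ma(2022)]{dong}
K.~Dong and T.~Ma. Asymptotic instance-optimal algorithms for interactive
decision making. arXiv:2206.02326, 2022.

\bibitem[Forsgren and Sporre(2001)]{forsgren}
A.~Forsgren and G.~Sporre. On weighted linear least-squares problems related to
interior methods for convex quadratic programming. \emph{SIAM J. Matrix Anal.
Appl.}, 23(1):42--56, 2001.

\bibitem[Graves and Lai(1997)]{gl}
T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control
laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35(3):715--743,
1997.

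\bibitem[Hao et~al.(2020)]{hao}
B.~Hao, T.~Lattimore, and C.~Szepesv\'ari. Adaptive exploration in linear
contextual bandit. In \emph{AISTATS}, 2020.

\bibitem[Kiefer and Wolfowitz(1960)]{kw}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems.
\emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem[Lai and Robbins(1985)]{lr}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules.
\emph{Adv. Appl. Math.}, 6(1):4--22, 1985.

\bibitem[Lattimore and Szepesv\'ari(2017)]{ls17}
T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of
finite-armed linear bandits. In \emph{AISTATS}, pages 728--737, 2017.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University
Press, 2020.

\bibitem[Mannor and Shamir(2011)]{mannor}
S.~Mannor and O.~Shamir. From bandits to experts: on the value of
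side-observations. In \emph{NeurIPS}, 2011.

\bibitem[Schrijver(1986)]{schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Singh et~al.(2020)]{singh}
R.~Singh, F.~Liu, X.~Liu, and N.~Shroff. Contextual bandits with
side-observations. arXiv:2006.03951, 2020.

\bibitem[Stewart(1989)]{stewart}
G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra
Appl.}, 112:189--193, 1989.
\end{thebibliography}

\appendix

\section{Auxiliary Result used in Proof of Theorem~\ref{th:lower}}

We use the Bretagnolle--Huber inequality: for any probability measures
$\bP,\bP'$ and any event $B$, we have
$\bP(B)+\bP'(B^c)\ge\frac12e^{-KL(\bP,\bP')}$ \citep[Theorem~14.2]{book}.

\begin{lemma}\label{lem:com}
For a consistent algorithm and a fixed $v\ne0$, the quantities in \eqref{eq:q}
satisfy $\liminf_TQ_T(v)\ge q(v)$.
\end{lemma}

\begin{proof}
If $v^\top u\ust_i\ne0$, then $Q_T(v)\to\infty$, because
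$\bE N_{a\ust_i}(T)\ge T-R(T)/\Delta_{\min}\sim T$. Otherwise take any
$a\in\As_i$ with $u_a^\top v\neq0$ and any $\gamma>0$. Form a second instance, with
law $\bP'$ and regret $R'$, by adding $sv$ to $\theta\ust_i$, where
$s=(\Delta_a+\gamma)/u_a^\top v$. In this instance $a$ beats $a\ust_i$ by
$\gamma$.

An observation of node $i$ at context $u$ has relative entropy
$s^2(u^\top v)^2/2$ between the two instances, and observations of other nodes
have none. The chain rule gives $KL(\bP,\bP')=s^2v^\top\bar G_i(T)v/2$. With
$B=\{N_{a\ust_i}(T)\le T/2\}$, Markov's inequality and consistency yield
\[
\tfrac12\,T^{-s^2Q_T(v)/2}\ \le\ \bP(B)+\bP'(B^c)
\ \le\ \frac{2R(T)}{\Delta_{\min}T}+\frac{2R'(T)}{\gamma T}\ \le\ T^{-1+o(1)} .
\]
Hence $\liminf_TQ_T(v)\ge2/s^2=2(u_a^\top v)^2/(\Delta_a+\gamma)^2$. Let
$\gamma\downarrow0$ and maximize over $a$.
\end{proof}

\section{Proof of Theorem~\ref{th:stop}}\label{app:stop}

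By \eqref{eq:span} and a union bound, with probability at least $1-2/T$ we have
$|\hat\mu_a(kd)-\mu_a|\le r_k$ for every arm and every exploratory episode
$k\le T$. On this event only an optimal arm can lead by more than $2r_k$.
Moreover, all optimal arms do so once $4r_k<\Delta_{\min}$, which takes at most
$32d\log(T^2|\cA|)/\Delta_{\min}^2+1$ episodes. Each round costs at most
$N\Delta_{\max}$, so the complementary event contributes at most
$2N\Delta_{\max}$.\qed

\medskip
\emph{Remark}: With $\delta=1/T$, the radius used in \citet{singh} after one
episode is $r\sim2\sqrt L$. Take one node, $\cC=\{e_1,\dots,e_d\}$, and one
further context $e_1+\dots+e_d$ that is sub-optimal. The algorithm commits to this
context if its first $d$ observations all exceed $2r/(d-1)$. That event has
probability $T^{-8d/(d-1)^2+o(1)}$, so the regret is polynomial in $T$ for
$d\ge10$.

\section{Auxiliary Results used in Proof of Theorem~\ref{th:upper}}

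\subsection{Preliminary Results}

After a poor warm-up the quotas may be enormous. The next lemma shows that most
of the precision they promise is reached early.

\begin{lemma}\label{lem:trunc}
There is a constant $\kappa$, depending only on $\cU$ and $\cG$, such that
$V_a(\beta\wedge n)\le V_a(\beta)+\kappa^2/n$ for all $a\in\cA$,
$\beta\in[0,\infty]^{\cA}$ and $n>0$. Here $\beta\wedge n$ is the coordinatewise
minimum.
\end{lemma}

\begin{proof}
Let $w$ solve $\sum_bw_bu_b=u_a$, and take a closed orthant that contains $w$. The
solutions in this orthant form a polyhedron that contains no line. Every point of
such a polyhedron is a convex combination of its vertices plus a recession
direction \citep[Chapter~8]{schrijver}; write $w=w'+w''$ accordingly. Both terms
lie in the orthant, so $|w'_b|\le|w_b|$ for all $b$. There are finitely many arms,
orthants and vertices, so $\|w'\|\le\kappa$ for a constant $\kappa$. Therefore
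$\sum_b(w'_b)^2/(\beta_b\wedge n)\le\sum_bw_b^2/\beta_b+\kappa^2/n$. Take the
infimum over $w$.
\end{proof}

\subsection{Analysis of the Detector}

Ignoring the alarm and continuing the success phase until round $T$ changes
neither $\tau$ nor $F$. We may therefore prove \eqref{eq:detector} for this
continued run, all of whose actions are determined by $\cF_{t_0}$.

Fix a node $i$, and write $G_t=G_i(t)$ and $G_\circ=G_i(t_0)$. Splitting the noise
at time $t_0$ gives
\begin{equation}\label{eq:split}
\hat\theta_i(t)-\theta\ust_i=G_t^{-1}(Z+S_t),\qquad t\ge t_0 .
\end{equation}
Here $Z$ is $\cF_{t_0}$-measurable and is centered Gaussian with the
deterministic covariance $G_\circ$. Given $\cF_{t_0}$, the process $S_t$ is
centered Gaussian with independent increments and covariance $G_t-G_\circ$. Note
also that $\epsilon$ is deterministic, and that $\epsilon\le\sqrt{dg/m}\to0$ by
\eqref{eq:span} and \eqref{eq:fg}.

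\begin{lemma}[Alarms are rare]\label{lem:false}
$\bP(\tau\le T)\le(4+8d)|\cA|/g$.
\end{lemma}

\begin{proof}
Fix $a\in\cA_i$, and let $\sigma^2=\|u_a\|^2_{G_\circ^{-1}}\le\epsilon^2/g$. Let
$Z'$ be a copy of $Z$ independent of everything else, and put
$Y_t=u_a^\top G_t^{-1}(Z'+S_t)$. Given $\cF_{t_0}$, this is a centered Gaussian
process, and for $s\le t$,
\[
\operatorname{Cov}(Y_s,Y_t\mid\cF_{t_0})=u_a^\top G_s^{-1}G_sG_t^{-1}u_a
=\|u_a\|^2_{G_t^{-1}} .
\]
This does not depend on $s$, so $Y_s-Y_{s+1}$ is conditionally independent of
$(Y_t)_{t>s}$. Thus $Y_T,Y_{T-1},\dots,Y_{t_0}$ are partial sums of conditionally
independent centered variables with total variance $\sigma^2$. Kolmogorov's
maximal inequality gives $\bP(\max_t|Y_t|>\epsilon/2)\le4/g$.

Since $G_t\succeq G_\circ$, for all $t\ge t_0$ we also have
\[
|\hat\mu_a(t)-\mu_a-Y_t|=|u_a^\top G_t^{-1}(Z-Z')|\le\sigma\|Z-Z'\|_{G_\circ^{-1}} .
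\]
The right side has second moment $2d\sigma^2$, so it exceeds $\epsilon/2$ with
probability at most $8d/g$. Take a union bound over all arms. Outside these
events, $|\hat\mu_a(t)-\mu_a|\le\epsilon$ for all $a$ and all $t_0\le t\le T$, and
no alarm occurs.
\end{proof}

\begin{lemma}[Underestimated gaps are detected]\label{lem:miss}
$\bP(F,\ \tau>t_1)=o(1/T)$.
\end{lemma}

\begin{proof}
Fix $a\in\As_i$. Write $b=a\ust_i$, $x=u_b-u_a$, $D=\hD_a+\hD_b$ and $G=G_{t_1}$.
A cycle of the success phase takes at most $K$ rounds, so the vector of counts at
time $t_1$ is at least $\beta\wedge L^2$. Lemma~\ref{lem:trunc}, the feasibility
of $\beta$, and $f\ge2L$ give
\begin{equation}\label{eq:width}
\|x\|_{G^{-1}}\le\|u_a\|_{G^{-1}}+\|u_b\|_{G^{-1}}\le\frac{D}{\sqrt{2L}}+\frac{2\kappa}{L}.
\end{equation}

Let $z=G^{-1}x$. Then $z^\top S_{t_1}=\|z\|_{G-G_\circ}\,\xi$ for a standard normal
$\xi$ independent of $\cF_{t_0}$ (use an auxiliary normal variable where the
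coefficient vanishes). Hence $X:=\|Z\|^2_{G_\circ^{-1}}+\xi^2$ is chi-square with
$d+1$ degrees of freedom. By \eqref{eq:split} and two applications of
Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
|x^\top\hat\theta_i(t_1)-\Delta_a|
\le\|z\|_{G_\circ}\|Z\|_{G_\circ^{-1}}+\|z\|_{G-G_\circ}|\xi|
\le\|z\|_G\sqrt X=\|x\|_{G^{-1}}\sqrt X .
\end{equation}
Since $\bE\,e^{(1-1/L)X/2}=L^{(d+1)/2}$, Markov's inequality gives
\[
\bP\big(X>2L+\sqrt L\big)=O\big(L^{(d+1)/2}e^{-L-\sqrt L/2}\big)=o(1/T).
\]

Suppose now that $X\le2L+\sqrt L$ and $\tau>t_1$. By \eqref{eq:span} and
\eqref{eq:split}, the warm-up estimate of each mean at node $i$ has error at most
$\sqrt{dX/m}=O(L^{1/4})$. Thus $D=O(L^{1/4})$, and \eqref{eq:width} and
\eqref{eq:chi} give
\[
\Delta_a-x^\top\hat\theta_i(t_1)\ \le\ (1+L^{-1/2})D+O(L^{-1/2})
\ =\ \hD_a+\hD_b+O(L^{-1/4}).
\]
There is no alarm at time $t_1$, so
\[
x^\top\hat\theta_i(t_1)\ \le\ \hat\mu_b-\hat\mu_a+4\epsilon\ =\ \hD_a-\hD_b+4\epsilon .
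\]
When the two inequalities are added, $\hD_b$ cancels and we get
$\Delta_a\le2\hD_a+o(1)$, with a deterministic error term. For large $T$ this
forces $\hD_a\ge\Delta_a/3$. Hence $\bP(\hD_a<\Delta_a/3,\ \tau>t_1)=o(1/T)$, and a
union bound over $a\in\As$ finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dom}}

By \citet{kw}, a finite set $\cU$ that spans $\bR^d$ carries a probability vector
$p$ such that $M=\sum_up_uuu^\top$ is invertible and $\|u\|^2_{M^{-1}}\le d$ for
all $u\in\cU$. Set $\alpha_{(j,u)}=2dp_u/\Delta_{\min}^2$ for $j\in\chi(\cG)$, and
$\alpha_{(j,u)}=0$ otherwise. Every $\cN_i$ meets $\chi(\cG)$, so
$H_i(\alpha)\succeq2dM/\Delta_{\min}^2$. Thus $\alpha$ is feasible for $OPT$, and
its cost is at most $2d\Delta_{\max}|\chi(\cG)|/\Delta_{\min}^2$.\qed

\section{Instances with Ties}\label{app:ties}

This appendix justifies the last remark of the Discussion and is not used
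elsewhere. Let the recovery phase run UCB at each node, which has regret
$O(\log T)$ on every instance \citep[Theorem~7.1]{book}. Let $\As$ be the set of
arms with positive gap, and let $a\ust_i$ be any optimal arm at $i$.

The proof of Theorem~\ref{th:upper} then uses uniqueness only for the success
phase on $F^c$. There $\Delta_a\le3\hD_a$, and comparison with the feasible point
$f/\hD_a^2$ bounds the regret of that phase by
$O(1)+3f\sum_{a:\hD_a>0}1/\hD_a$. This regret is also $O(T)$. A positive $\hD_a$
equals one of finitely many differences $\hat\mu_b-\hat\mu_a$, each Gaussian with
variance of order $1/m$. So $\bP(0<\hD_a<y)=O(y\sqrt m)$ uniformly in $y>0$, and
integration gives $\bE[\min(T,1/\hD_a);\,\hD_a>0]=O(L\sqrt m)$. Hence
$R(T)=O(L^{9/4})$ on every instance, and the algorithm is consistent.

\end{document}
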